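\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\ba{\bm{a}}\def\bb{\bm{b}}\def\bc{\bm{c}}\def\bg{\bm{g}}\def\bh{\bm{h}}
\def\bp{\bm{p}}\def\bq{\bm{q}}\def\br{\bm{r}}\def\bu{\bm{u}}\def\bv{\bm{v}}
\def\bw{\bm{w}}\def\bx{\bm{x}}\def\by{\bm{y}}\def\bz{\bm{z}}
\def\bze{\bm{\zeta}}\def\brho{\bm{\rho}}\def\bga{\bm{\gamma}}
\def\bom{\bm{\omega}}\def\bchi{\bm{\chi}}\def\bDe{\bm{\Delta}}
\def\BA{\bm{A}}\def\BB{\bm{B}}\def\BD{\bm{D}}\def\BG{\bm{G}}\def\BH{\bm{H}}
\def\BI{\bm{I}}\def\BM{\bm{M}}\def\BW{\bm{W}}\def\BX{\bm{X}}\def\BZ{\bm{Z}}
\def\A{\mathcal{A}}\def\P{\mathcal{P}}\def\T{\mathcal{T}}\def\ME{\mathcal{E}}
\def\R{\mathbb{R}}\def\Ep{\mathbb{E}_\pi}\def\eps{\varepsilon}

\title{The cost of removing truncation from Riemannian gradient descent for phaseless equations}
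\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Wei proved that truncated Riemannian gradient descent solves $m\gtrsim n$ Gaussian phaseless equations in $n$ unknowns at a dimension-free rate from every initial guess in a ball of constant radius. They left the untruncated algorithm open. We determine its worst-case behavior for real Gaussian measurements with $Cn\log n\le m\le n^2$. With the steepest descent stepsize, and with high probability, it converges from every point of a ball of constant radius. In this ball, the worst-case number of iterations needed to reduce a relative error $\eps$ to $\eps/2$ is of exact order $1+(\eps^2n^2/m)^{1/3}$. The worst-case contraction factor of a single iteration is $1-\Theta\big(1/(1+\eps n/\sqrt m)\big)$, and no other stepsize improves this order. In this range of $m$, a dimension-free rate on a fixed ball therefore takes order $n^2$ equations. The lower bound on the iteration count comes from a zigzag sustained by a single equation. The upper bound uses a mixture of Lipschitz envelopes of the loss as a potential.
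\end{abstract}

\section{Introduction}
Consider the recovery of $\bx\in\R^n$, up to sign, from the phaseless equations
\begin{equation}\label{eq:problem}
y_k=(\ba_k^\top\bx)^2,\qquad k=1,\dots,m,
\end{equation}
where the rows $\ba_k^\top$ of $\BA\in\R^{m\times n}$ are independent standard Gaussian vectors. These equations are linear in $\BX=\bx\bx^\top$. Cai and Wei \cite{CW} proposed to fit them by Riemannian gradient descent (RGrad) on the manifold of rank-$1$ positive semidefinite matrices, with a closed form stepsize obtained by line search in the tangent space. Their theory concerns a variant, TRGrad, which discards in each iteration the equations that are too strongly aligned with the signal, the iterate or the error. For $m\gtrsim n$, TRGrad contracts the error by a constant factor per iteration throughout a ball of constant radius \cite[Theorems 2.1 and 2.2]{CW}. With the steepest descent stepsize, RGrad and TRGrad perform alike in the experiments of \cite{CW}, and the analysis of RGrad is listed there as an open problem. This raises the question of whether truncation can be removed from the theorems.

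We are not aware of an earlier answer. The recent guarantee of Cai, Li and Li \cite{CLL} for a weighted metric again uses truncation, while Hou, Li and Zhang \cite{HLZ} analyze a population version of the problem. More is known for Wirtinger Flow, which is Euclidean gradient descent on
\begin{equation}\label{eq:f}
f(\bz)=\frac1{4m}\sum_{k=1}^m\big((\ba_k^\top\bz)^2-y_k\big)^2 .
\end{equation}
For $m\gtrsim n\log n$, the analysis of Cand\`es, Li and Soltanolkotabi \cite{CLS} applies to a whole ball and gives accuracy $\eta$ in $O(n\log(1/\eta))$ iterations. Truncation removes the factor $n$ \cite{CC}. Without truncation, Ma, Wang, Chi and Chen \cite{MWCC} reduce it to $\log n$ along the trajectory that starts at the spectral initializer, by showing that this trajectory stays incoherent with the $\ba_k$.

The loss \eqref{eq:f} is strongly convex near $\bx$ when $m\gtrsim n\log n$ \cite{CHLW}, whereas even one-point convexity fails when $m=o(n\log n)$ \cite{LWW}. It is well known that its Hessian becomes large when $\bz-\bx$ is aligned with some $\ba_k$. Yu \cite{Yu} discusses this for exact line search, and reports experiments suggesting that such directions are avoided. A large Hessian at some points does not determine an iteration count, since the iterates may leave those points quickly.

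\paragraph{Main contributions} For real Gaussian measurements with $Cn\log n\le m\le n^2$, we prove matching upper and lower bounds for RGrad with the steepest descent stepsize. The algorithm converges from every point of a ball of constant radius, in $O((n^2/m)^{1/3}+\log(1/\eta))$ iterations. There are points in the ball from which it needs order $(n^2/m)^{1/3}$ iterations merely to halve the error. At $m\asymp n\log n$ this is $(n/\log n)^{1/3}$ iterations, against $O(1)$ for TRGrad. We also find the order of the best contraction that any stepsize can guarantee in one iteration. It shows that, in the same range of $m$, the conclusions of \cite[Theorems 2.1 and 2.2]{CW} hold without truncation only when $m\asymp n^2$.

\paragraph{Outline and notation} Section~\ref{sec:results} recalls RGrad and states the results. Section~\ref{sec:main} derives them from four statements about a single iteration, which are proved in Section~\ref{sec:tech}. Section~\ref{sec:end} lists open questions.

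We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Products and powers of vectors in $\R^m$ are entrywise. For an index set $J$, the vector $\bv_J$ is $\bv$ with the entries outside $J$ set to zero, and $\BA_J$ is the submatrix of rows in $J$. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants. In a vector identity, $O(s)$ denotes a vector of norm $O(s)$. By scaling, we assume $\|\bx\|=1$.

\section{Riemannian gradient descent without truncation}\label{sec:results}
\subsection{The algorithm}
For symmetric $\BW$, let $\A(\BW)=(\ba_k^\top\BW\ba_k)_{k=1}^m$. If $\BZ_l=\bz_l\bz_l^\top$ and $\bu_l=\bz_l/\|\bz_l\|$, the orthogonal projection onto the tangent space at $\BZ_l$ is
\[
\P_{T_l}(\BW)=\BW-(\BI-\bu_l\bu_l^\top)\BW(\BI-\bu_l\bu_l^\top).
\]
Let $\T_1(\BW)$ be a nearest positive semidefinite matrix of rank at most one.

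\begin{algorithm}[ht]
\caption{RGrad \cite{CW}}
\begin{algorithmic}
\State \textbf{Input:} $\BZ_0=\bz_0\bz_0^\top$.
\For{$l=0,1,\dots$}
\State $\BG_l=\frac1m\A^\top(\by-\A(\BZ_l))$
\State $\BZ_{l+1}=\T_1(\BZ_l+\alpha_l\P_{T_l}(\BG_l))$
\EndFor
\end{algorithmic}
\end{algorithm}

Unless stated otherwise, $\alpha_l$ is the steepest descent stepsize
\begin{equation}\label{eq:sd}
\alpha_l=\frac{m\|\P_{T_l}(\BG_l)\|_F^2}{\|\A(\P_{T_l}(\BG_l))\|^2}.
\end{equation}
The two factors of $m$ cancel, so the iterates are exactly those of \cite{CW}. An iterate equal to $\BX$ is left unchanged.

\subsection{Main results: Sharp worst-case bounds for RGrad}
Put
\[
K=\frac{n^2}{m},\qquad \kappa(\eps)=(K\eps^2)^{1/3}.
\]
A heuristic computation explains the cube root. Suppose that the error has size $\eps$ and that $w=\ba_1^\top(\bz-\bx)/\sqrt n$ is unusually large. The first equation contributes a gradient $Kw^3$ along $\ba_1$, and a curvature $2Kw^2$ to the linearized problem. The other equations contribute a nearly orthogonal gradient of size about $\eps$, and little curvature. Hence $\alpha\approx(K^2w^6+\eps^2)/(2K^3w^8)$, and $t=w/(\eps/K)^{1/3}$ evolves by
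\begin{equation}\label{eq:model}
t\mapsto \frac t2-\frac1{2t^5}.
\end{equation}
A large $t$ is halved, but a small $t$ produces a long step that makes it large again. On the $2$-cycle $t=\pm3^{-1/6}$ the stepsize remains of order $1/\kappa(\eps)$. We will show that RGrad has orbits of this kind, and that no interaction among many equations is slower.

There are absolute constants $C_0,C,c,\eps_0>0$ with the following property. Let $\bx\in\R^n$ be a fixed unit vector, let the $\ba_k\sim\mathcal N(0,\BI_n)$ be independent, and assume
\begin{equation}\label{eq:range}
C_0n\log n\le m\le n^2 .
\end{equation}
Then the next three theorems hold simultaneously on an event $\ME$ of probability $1-O(1/n)$.

\begin{theorem}[Main result]\label{thm:main}
For $0<\eps\le\eps_0$, let $N(\eps)$ be the least $N$ such that RGrad with the stepsize \eqref{eq:sd} satisfies $\|\BZ_N-\BX\|_F\le\eps/2$ whenever $\|\BZ_0-\BX\|_F\le\eps$. Then
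\[
c\left(1+\Big(\frac{\eps^2n^2}{m}\Big)^{1/3}\right)\le N(\eps)\le C\left(1+\Big(\frac{\eps^2n^2}{m}\Big)^{1/3}\right).
\]
In particular, from every such $\BZ_0$ the error is at most $\eta\le\eps/2$ after $O(\kappa(\eps)+\log(\eps/\eta))$ iterations.
\end{theorem}

Slow orbits start close to every incoherent point whose error is not too small.

\begin{theorem}[Slow orbits]\label{thm:slow}
Suppose that $r=\|\bar\bz-\bx\|\le\eps_0$, $\kappa(r)\ge C$ and $\|\BA(\bar\bz-\bx)\|_\infty\le\eps_0\sqrt{m/n}$. Then there is $\bz_0\in\bar\bz+\R\ba_1$ with $\|\bz_0-\bar\bz\|\le4r/\kappa(r)$ such that the iterates of RGrad with the stepsize \eqref{eq:sd} have the form $\BZ_l=\bz_l\bz_l^\top$ with
\[
\|\bz_l-\bar\bz\|\le r/100\qquad\text{for all }0\le l\le c\,\kappa(r).
\]
\end{theorem}

The theorems of \cite{CW} are stated in terms of a contraction factor for one iteration. Without truncation this factor has a different exponent.

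\begin{theorem}[Contraction factor]\label{thm:one}
Let $0<\eps\le\eps_0$. If $\|\BZ_0-\BX\|_F\le\eps$ and the stepsize is \eqref{eq:sd}, then
\begin{equation}\label{eq:oneup}
\|\BZ_1-\BX\|_F\le\Big(1-\frac{c}{1+\eps n/\sqrt m}\Big)\|\BZ_0-\BX\|_F .
\end{equation}
Conversely, there is $\BZ_0$ with $\eps/4\le\|\BZ_0-\BX\|_F\le\eps$ such that, for every stepsize $\alpha_0\in\R$,
\begin{equation}\label{eq:onelow}
\|\BZ_1-\BX\|_F\ge\Big(1-\frac{C}{1+\eps n/\sqrt m}\Big)\|\BZ_0-\BX\|_F .
\end{equation}
\end{theorem}

We add four comments.
\begin{itemize}
\item The largest ball on which RGrad has a dimension-free rate has radius of order $\sqrt m/n$. For TRGrad the radius is a constant.
\item Iterating \eqref{eq:oneup} gives only $N(\eps)\lesssim1+(K\eps^2)^{1/2}$. By \eqref{eq:onelow}, the exponent $1/3$ cannot be obtained from a uniform contraction factor.
\item The truncated spectral method \cite{CC} supplies a point of the ball of radius $\eps_0$ with high probability. Theorem~\ref{thm:main} thus gives a complete recovery guarantee for RGrad under \eqref{eq:range}.
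\item The lower bounds concern the worst initial guess, as do the guarantees in \cite{CW}. The $2$-cycle of \eqref{eq:model} is unstable, and we do not claim that typical initial guesses are slow. The bound \eqref{eq:onelow} covers all stepsizes, while the lower bound on the iteration count is specific to \eqref{eq:sd}.
\end{itemize}

\section{Proofs of main theorems}\label{sec:main}
Let $\delta>0$ be a sufficiently small absolute constant, let $\eps_0=\delta/10$, and let $C_0$ be large in terms of $\delta$. From now on, hidden constants do not depend on $\delta$, except in $\lesssim_\delta$ and $\gtrsim_\delta$. All statements are made on the event $\ME$ of Lemma~\ref{lem:event}.

Set $\BB=\BA/\sqrt n$, with rows $\bb_k^\top$, and $\bze=\BB\bx$. For $\bom\in\R^m$ define
\[
\BM(\bom)=K\sum_k\omega_k\bb_k\bb_k^\top .
\]
To a point $\bz$ we attach
\[
\bh=\bz-\bx,\quad \bw=\BB\bh,\quad \brho=\bw^2+2\bze\bw,\quad \bu=\frac{\bz}{\|\bz\|},\quad
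\bg=\nabla f(\bz),\quad \tilde\bg=\bg-\tfrac12(\bu^\top\bg)\bu .
\]
Then
\[
f(\bz)=\tfrac K4\|\brho\|^2=K\sum_k\psi_k(w_k),\qquad \psi_k(t)=\tfrac14(t^2+2\zeta_kt)^2,\qquad \bg=\BM(\brho)\bz .
\]
We write $f^J$ for this sum with the terms $k\in J$ omitted, and $d(\bz)=\|\bz\bz^\top-\BX\|_F$. Since $\bz\bz^\top-\BX$ is the symmetric part of $\bh(\bz+\bx)^\top$, we have $\|\bh\|\|\bz+\bx\|/\sqrt2\le d(\bz)\le\|\bh\|\|\bz+\bx\|$. We always choose the sign of $\bz$ so that $\bx^\top\bz\ge0$. It follows that
\[
\|\bh\|\le d(\bz)\le3\|\bh\|\qquad\text{if }d(\bz)\le\delta\text{ or }\|\bh\|\le\delta .
\]

The first statement says that an iteration is a Euclidean gradient step with a small radial correction.

\begin{lemma}[One iteration]\label{lem:step}
Let $0<d(\bz)\le\delta$. The stepsize \eqref{eq:sd} at $\bz\bz^\top$ is well defined and equals
\begin{equation}\label{eq:alpha}
\alpha=\frac{\|\bz\|^2\big(\|\bg\|^2-\frac12(\bu^\top\bg)^2\big)}{2\,\tilde\bg^\top\BM((\BB\bz)^2)\tilde\bg}.
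\end{equation}
The next iterate is $\bz_+\bz_+^\top$, where $\bz_+$ is continuous in $\bz$, $\bx^\top\bz_+>0$, and
\begin{gather}
\bz_+=\bz-\beta\bg+\lambda\bz,\qquad \beta=(1+O(\delta))\alpha,\qquad |\lambda|\lesssim\alpha(f(\bz)+\|\bh\|),\label{eq:update}\\
d(\bz_+)^2\le d(\bz)^2-3\alpha f(\bz),\qquad f(\bz)\ge d(\bz)^2/18,\label{eq:fejer}\\
1/\alpha\lesssim1+\min\big\{\sqrt{Kf(\bz)},\ K^{1/3}\|\bg\|^{2/3}\big\}.\label{eq:alphalow}
\end{gather}
\end{lemma}

By \eqref{eq:fejer} and \eqref{eq:alphalow}, iterations with $\|\bg\|\lesssim\eps$ make enough progress for Theorem~\ref{thm:main}. The difficulty is to count those with a much larger gradient. The stepsize \eqref{eq:sd} minimizes a linearized loss, so it gives no guarantee that $f$ decreases. We use instead the Lipschitz envelopes of $f$ and their mixture,
\[
\Psi_L(\bz)=\min_{\bp\in\R^n}\Big\{\frac{f(\bp)}L+\|\bz-\bp\|\Big\},\qquad
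V(\bz)=\int_{L_0}^\infty\Psi_L(\bz)\,L^{-4/3}\,\mathrm dL,\qquad L_0=\frac\eps\delta .
\]
Each $\Psi_L$ is nonnegative and $1$-Lipschitz, and vanishes at $\bx$. Hence $V\ge0$, $V(\bx)=0$, and $V$ is $3L_0^{-1/3}$-Lipschitz. The idea of using an envelope as a potential for a nonmonotone method appears, with the Moreau envelope, in \cite{DD}.

\begin{theorem}[Envelope Decay]\label{thm:env}
If $d(\bz)\le\eps\le\eps_0$ and $\|\bg\|\ge L_0$, then, with $\beta$ as in \eqref{eq:update},
\[
V(\bz-\beta\bg)\le V(\bz)-\tfrac1{100}\,\beta\|\bg\|^{2/3}.
\]
\end{theorem}

Next we give the rigorous form of \eqref{eq:model}. Let $\bar\bz$ and $r$ be as in Theorem~\ref{thm:slow}, with $\kappa=\kappa(r)\ge1/\delta$. Put $R=r/\kappa$, so that $KR^2=\kappa$ and $KR^3=r$. For a point $\bz$ write $t=w_1/R$ and $\bg^\circ=\nabla f^{\{1\}}(\bz)$. Call $\bz$ \emph{admissible} if
\[
\|\bz-\bar\bz\|\le\frac r{100},\qquad \|\bg^\circ\|\le8r,\qquad \max_{k\ge2}|w_k|\le\delta^{1/4}R,\qquad \frac14\le|t|\le2 .
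\]
Quantities attached to $\bz_+$ are marked with $+$.

\begin{theorem}[Persistent Zigzag]\label{thm:zig}
Every $\bz\in\bar\bz+\R\bb_1$ with $1/4\le t\le2$ is admissible and satisfies $\|\bz-\bar\bz\|\le4R$ and $\|\bg^\circ\|\le7r$. Moreover, there is $C_1\geq 1$, independent of $\delta$, such that every admissible $\bz$ satisfies
\begin{gather}
\|\bz_+-\bz\|\le C_1R,\qquad \|\bg^\circ_+\|^2\le\|\bg^\circ\|^2+\frac{C_1r^2}{\kappa},\qquad \max_{k\ge2}|w_k^+|\le\delta^{1/4}R,\label{eq:persist}\\
t_+=\frac t2-\frac{\nu}{2t^5}+O(\sqrt\delta)\qquad\text{for some }\nu\in[1/4,64].\label{eq:tmap}
\end{gather}
\end{theorem}

\begin{lemma}[A bad plane]\label{lem:plane}
If $\eps\le\eps_0$ and $\eps\sqrt K\ge\delta^{-2}$, there is $\bz$ with $\eps/4\le d(\bz)\le\eps$ such that every symmetric $\BW$ with range in $\operatorname{span}\{\bz,\bg\}$ satisfies $\|\BW-\BX\|_F^2\ge d(\bz)^2-O(\eps/\sqrt K)$.
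\end{lemma}

We now deduce the results of Section~\ref{sec:results}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Write $d=d(\bz_0)$ and $f=f(\bz_0)$. By \eqref{eq:alphalow}, $\alpha f\gtrsim f/(1+\sqrt{Kf})$. The right side increases with $f$, and $f\ge d^2/18$, so $\alpha f\gtrsim d^2/(1+\eps\sqrt K)$. Now \eqref{eq:fejer} gives \eqref{eq:oneup}.

If $\eps\sqrt K<\delta^{-2}$, then \eqref{eq:onelow} is trivial for large $C$. Otherwise take $\bz_0=\bz$ from Lemma~\ref{lem:plane}. Since $\BG_0\bz=-\bg$, the range of $\BZ_0+\alpha_0\P_{T_0}(\BG_0)$ lies in $\operatorname{span}\{\bz,\bg\}$ for every $\alpha_0$, and so does the range of $\BZ_1$. Hence $\|\BZ_1-\BX\|_F^2\ge d^2\big(1-O(1/(\eps\sqrt K))\big)$, which implies \eqref{eq:onelow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $T=\lfloor\kappa/(200C_1)\rfloor$. Let $\bz_l(\sigma)$ be the iterates started from $\bar\bz+\sigma\bb_1$, and let $t_l(\sigma)$ be the corresponding values of $t$. We construct compact intervals $I_0\supseteq\dots\supseteq I_T$ such that $\bz_0(\sigma),\dots,\bz_l(\sigma)$ are admissible for $\sigma\in I_l$, and $(-1)^lt_l$ maps $I_l$ onto $[1/4,2]$.

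The function $t_0$ is affine and nonconstant, so the first part of Theorem~\ref{thm:zig} provides $I_0$. Suppose $I_l$ has been found and $l<T$. By \eqref{eq:tmap}, the continuous function $(-1)^{l+1}t_{l+1}$ on $I_l$ equals
\[
\frac{\nu}{2|t_l|^5}-\frac{|t_l|}2+O(\sqrt\delta).
\]
This exceeds $2$ where $|t_l|=1/4$, and is less than $1/4$ where $|t_l|=2$. By the intermediate value theorem, some compact subinterval $I_{l+1}$ is mapped onto $[1/4,2]$. On that interval, summing \eqref{eq:persist} gives
\[
\|\bz_{l+1}-\bar\bz\|\le4R+C_1TR\le r/100,\qquad \|\bg^\circ_{l+1}\|^2\le49r^2+C_1Tr^2/\kappa\le64r^2 .
\]
The bound on $w_k$ for $k\ge2$ is preserved as well, so $\bz_{l+1}$ is admissible. Any $\sigma\in I_T$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} Since $N(\eps)\ge1$, we may assume that $\kappa(\eps)$ is large. Take $\bar\bz=\sqrt{1+0.9\eps}\,\bx$. Then $d(\bar\bz)=0.9\eps$ and $0.4\eps\le r\le0.45\eps$. By (E1) in Lemma~\ref{lem:event}, $\|\BA(\bar\bz-\bx)\|_\infty\le r\sqrt{m/n}$. The orbit of Theorem~\ref{thm:slow} therefore exists, and satisfies $|d(\bz_l)-0.9\eps|\le3r/100$ for $l\le c\kappa(r)$. Hence $N(\eps)>c\kappa(r)$, and $\kappa(r)\asymp\kappa(\eps)$.

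\emph{Upper bound.} If $\kappa=\kappa(\eps)\le1$, use \eqref{eq:oneup}. Assume $\kappa>1$ and $d(\bz_0)\le\eps$. Let $T$ be the first index with $d(\bz_T)\le\eps/2$. It is finite by \eqref{eq:oneup}, and the error does not increase afterwards. For $l<T$ we have $\|\bh_l\|\le\eps$ and $f(\bz_l)\ge\eps^2/72$. Thus \eqref{eq:fejer} and \eqref{eq:update} give
\begin{equation}\label{eq:sums}
\sum_{l<T}\alpha_lf(\bz_l)\le\frac{\eps^2}3,\qquad \sum_{l<T}\alpha_l\le24,\qquad \sum_{l<T}|\lambda_l|\lesssim\eps .
\end{equation}
Let $N_1$ count the $l<T$ with $\|\bg_l\|<L_0$, and let $N_2=T-N_1$. In an iteration of the first kind, $\alpha_l\gtrsim_\delta1/\kappa$ by \eqref{eq:alphalow}. Hence $N_1\lesssim_\delta\kappa$.

In an iteration of the second kind, $K^{1/3}\|\bg_l\|^{2/3}\ge\kappa>1$, so \eqref{eq:alphalow} gives $\beta_l\|\bg_l\|^{2/3}\gtrsim K^{-1/3}$. Apply Theorem~\ref{thm:env} to these gradient steps. Bound the effect of the other gradient steps, and of all radial corrections, by the Lipschitz constant of $V$. With \eqref{eq:sums} this yields
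\[
K^{-1/3}N_2\lesssim V(\bz_0)+L_0^{-1/3}\sum_{l<T}\big(L_0\alpha_l+|\lambda_l|\big)\lesssim_\delta\eps^{2/3}.
\]
Hence $N_2\lesssim_\delta\kappa$ and $T\lesssim_\delta\kappa$. The last assertion follows by summing over the radii $2^{-j}\eps$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{sec:tech}
\subsection{The good event and its consequences}
Let $k_0=\lceil K\rceil$, so that $K\le k_0\le2K$. Fix a unit vector $\bv_0\perp\bx$, and let $\bchi=(\BB\bb_1)_{\{1\}^c}$. Randomness enters only through the next lemma.

\begin{lemma}\label{lem:event}
Under \eqref{eq:range}, the event $\ME$ on which the following hold has probability $1-O(1/n)$.
\begin{enumerate}
\item[(E1)] $K\|\bze\|_\infty^2\le\delta^3$, $K\|\BB\bv_0\|_\infty^2\le\delta^3$, and $\|\BM(\bze^2)-\BI-2\bx\bx^\top\|\le\delta$.
\item[(E2)] $\|\BM(\bom)\|\lesssim\sqrt K\|\bom\|+K\|\bom\|_\infty$ for all $\bom\in\R^m$.
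\item[(E3)] $\|\BB_J\BB_J^\top-\BI\|\le\delta$ whenever $|J|\le3k_0$.
\item[(E4)] $K\|\bchi\|_\infty^2\le\delta^3$ and $\|\BM(\bchi^2)\|\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bv$ be a fixed unit vector. A union bound gives $K\|\BB\bv\|_\infty^2\le8n\log n/m$ with probability $1-O(n^{-2})$. It is also known that, for $m\ge C(\delta)n\log n$,
\[
\Big\|\frac1m\sum_k(\ba_k^\top\bv)^2\ba_k\ba_k^\top-\BI-2\bv\bv^\top\Big\|\le\delta
\]
with probability $1-O(1/n)$; see \cite[Lemma 7.4]{CLS} and its real version in \cite{MWCC}. This proves (E1).

By \cite[Corollary 5.35]{V}, with probability at least $1-2e^{-s^2/2}$ a $j\times n$ Gaussian matrix has norm at most $\sqrt n+\sqrt j+s$ and, if $j\le n$, least singular value at least $\sqrt n-\sqrt j-s$. Take $j=3k_0$ and $s^2=18k_0\log n$, and use a union bound over at most $n^{6k_0}$ sets. Since $k_0\log n/n\le2/C_0$, this proves (E3). In particular $\|\bb_1\|^2\le2$. For (E4), condition on $\ba_1$ and apply the first paragraph to $\bv=\ba_1/\|\ba_1\|$ and the other $m-1$ rows.

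For (E2), take $s^2=2j\log(em/j)+2n$. With probability at least $1-2me^{-n}$, every set $J$ of every size $j$ satisfies $\|\BA_J\|^2\lesssim n+j\log(em/j)$. Given a unit vector $\bv$, let $\xi_1\ge\dots\ge\xi_m$ be the numbers $|\ba_k^\top\bv|$ in decreasing order. Let $j_0$ be the largest $j\le m$ with $j\log(em/j)\le n$. Then $\sum_{j\le j_0}\xi_j^2\lesssim n$. For $j>j_0$ we have $\xi_j^2\lesssim\log(em/j)$, so $\sum_{j>j_0}\xi_j^4\lesssim m$. By Cauchy--Schwarz,
\[
|\bv^\top\BM(\bom)\bv|\le\frac nm\sum_k|\omega_k|(\ba_k^\top\bv)^2\lesssim\frac nm\big(n\|\bom\|_\infty+\sqrt m\|\bom\|\big).\qedhere
\]
\end{proof}

We single out the equations that are strongly aligned with the error:
\[
S=\{k:Kw_k^2>\delta\},\qquad \bga=K(\bw^3)_S .
\]
By (E1), $|\zeta_k|\le\delta|w_k|$ for $k\in S$. Part (a) below is a version of the local convexity in \cite{CHLW} that allows a few equations to be deleted.

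\begin{lemma}\label{lem:bulk}
Let $\|\bh\|\le\delta$ and $|J|\le k_0$.
\begin{enumerate}
\item[(a)] $\BM(\brho)\succeq-O(\delta)\BI$ and $\BI\preceq\nabla^2f^J(\bz)\preceq3\BM((\BB\bz)^2_{J^c})$. Consequently $\|\nabla f^J(\bz)\|\ge\|\bh\|$ and $\frac12\|\bh\|^2\le f(\bz)\le\|\bg\|\|\bh\|$.
\item[(b)] If $Kw_k^2\le4\delta$ for all $k\notin J$, then $\|\BM(\bw^2_{J^c})\|\lesssim\delta$ and
\[
\nabla f^J(\bz)=2\bh+4(\bx^\top\bh)\bx+O(\delta\|\bh\|).
\]
\item[(c)] $|S|\le k_0$, $\|\bga\|=(1+O(\delta))\|\bg\|+O(\|\bh\|)\lesssim\|\bg\|$, and
\[
\bg=\BB^\top\bga+2\bh+4(\bx^\top\bh)\bx+O(\delta\|\bg\|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (E1) and (E3),
\begin{equation}\label{eq:cross}
K\|\bze\bw\|^2=\bh^\top\BM(\bze^2)\bh\le4\|\bh\|^2,\qquad \|\BM(\bze^2_J)\|\le2\delta^3 .
\end{equation}

(a) The negative part $\brho_-$ of $\brho$ is entrywise at most $\min\{2|\bze\bw|,\bze^2\}$. Hence $\|\BM(\brho_-)\|\lesssim\delta$ by (E2) and \eqref{eq:cross}. Also $\psi_k''(w_k)=3\rho_k+2\zeta_k^2=3(\bb_k^\top\bz)^2-\zeta_k^2$. The second expression gives the upper bound on the Hessian. The first gives
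\[
\nabla^2f^J(\bz)\succeq2\BM(\bze^2)-2\BM(\bze^2_J)-3\BM(\brho_-)\succeq\BI .
\]
The consequences follow because $f^J$ and its gradient vanish at $\bx$.

(b) Let $\mu=\|\BM(\bw^2_{J^c})\|$. Then $K\|\bw^2_{J^c}\|^2=\bh^\top\BM(\bw^2_{J^c})\bh\le\mu\delta^2$. So (E2) gives $\mu\lesssim\delta\sqrt\mu+\delta$, that is, $\mu\lesssim\delta$. Likewise, (E2) and \eqref{eq:cross} give $\|\BM((\bze\bw)_{J^c})\|\lesssim\delta$. Insert these bounds, (E1) and \eqref{eq:cross} in
\[
\nabla f^J(\bz)=\BM\big((2\bze^2+3\bze\bw+\bw^2)_{J^c}\big)\bh .
\]

(c) If $S$ contained a set $J$ of size $k_0$, then (E3) would give $\delta\le\|\bw_J\|^2\le2\delta^2$, which is false. For $k\in S$ we have $K\psi_k'(w_k)=(1+O(\delta))\gamma_k$. By (E3), $\bg=\BB^\top\bga+O(\delta\|\bga\|)+\nabla f^S(\bz)$ and $\|\BB^\top\bga\|=(1+O(\delta))\|\bga\|$. Apply (b) with $J=S$ and use $\|\bh\|\le\|\bg\|$.
\end{proof}

We will need to prescribe the change in a few equations without disturbing the others. The construction is that of Cand\`es and Tao \cite{CT}.

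\begin{lemma}\label{lem:interp}
If $|J|\le k_0$ and $\bc\in\R^m$ is supported on $J$, there is $\bDe\in\R^n$ with
\[
(\BB\bDe)_J=\bc,\qquad \|\bDe-\BB^\top\bc\|\lesssim\delta\|\bc\|,\qquad \sqrt K\|(\BB\bDe)_{J^c}\|_\infty\lesssim\delta\|\bc\| .
\]
\end{lemma}

\begin{proof}
Put $\bc_0=\bc$. Suppose $\bc_i$ is supported on $J$ and at most $k_0$ further indices. Let $\br=(\BB\BB^\top-\BI)\bc_i$, and let $J'$ consist of $J$ and the $k_0$ indices outside $J$ with the largest $|r_k|$. Set $\bc_{i+1}=-\br_{J'}$ and $\br_i=\br-\br_{J'}$. By (E3), $\|\bc_{i+1}\|\le\delta\|\bc_i\|$, and hence $\|\br_i\|_\infty\le\delta\|\bc_i\|/\sqrt{k_0}$. We have $\BB\BB^\top\bc_i=\bc_i-\bc_{i+1}+\br_i$, and $\br_i$ vanishes on $J$. Thus $\bDe=\sum_{i\ge0}\BB^\top\bc_i$ has the stated properties.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
Write $\BZ=\bz\bz^\top$, $d=d(\bz)$ and $f=f(\bz)$, and let $\P_T$ be the tangent projection at $\BZ$. We have $\BG=-\BM(\brho)$, and
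\[
\BD:=\P_T(\BM(\brho))=\frac{\bz\tilde\bg^\top+\tilde\bg\bz^\top}{\|\bz\|^2},\qquad
\|\BD\|_F^2=\frac{2\|\bg\|^2-(\bu^\top\bg)^2}{\|\bz\|^2}\asymp\|\bg\|^2>0 .
\]
Moreover $\|\BD\|_F^2=\frac1m\langle\A(\BD),\A(\BZ-\BX)\rangle$ and $\frac1m\|\A(\BZ-\BX)\|^2=4f$. Hence $\A(\BD)\ne\bm0$, formula \eqref{eq:alpha} follows, and Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\alpha\|\BD\|_F^2\le4f .
\end{equation}

\paragraph{The step in the tangent space} We use the error monotonicity argument known from steepest descent for nonlinear inverse problems \cite{S}. Let $\bx_\perp=(\BI-\bu\bu^\top)\bx$. Then $\|\bx_\perp\|\le\|\bh\|$ and $\P_T(\BZ-\BX)=\BZ-\BX+\bx_\perp\bx_\perp^\top$. By Lemma~\ref{lem:bulk}(a),
\[
\langle\BD,\BZ-\BX\rangle=4f+\bx_\perp^\top\BM(\brho)\bx_\perp\ge(4-O(\delta))f .
\]
Together with \eqref{eq:cs}, this shows that $\BW=\BZ-\alpha\BD$ satisfies
\begin{equation}\label{eq:W}
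\|\BW-\BX\|_F^2\le d^2-(4-O(\delta))\alpha f .
\end{equation}
In particular $\alpha f\le d^2$ and $\alpha\|\bg\|\lesssim\|\BW-\BZ\|_F\le2\delta$.

\paragraph{The retraction} Put $\bg_\perp=\bg-(\bu^\top\bg)\bu$, $p=\|\bz\|^2-\alpha\bu^\top\bg/\|\bz\|$ and $q=\alpha\|\bg_\perp\|/\|\bz\|$. Then
\[
\BW=p\,\bu\bu^\top-\frac{\alpha}{\|\bz\|}(\bu\bg_\perp^\top+\bg_\perp\bu^\top).
\]
Here $p=1+O(\delta)$, and $q^2\lesssim\alpha f\le\delta^2$ by \eqref{eq:cs}. Apart from zeros, the eigenvalues of $\BW$ are $\mu=\frac12(p+\sqrt{p^2+4q^2})=p+O(q^2)$ and $-q^2/\mu$. Therefore $\T_1(\BW)=\bz_+\bz_+^\top$ with
\[
\bz_+=\sqrt{\frac{\mu}{\mu^2+q^2}}\Big(\mu\bu-\frac{\alpha}{\|\bz\|}\bg_\perp\Big)=\bz+O(\delta),
\]
which is continuous in $\bz$. Comparing the components orthogonal and parallel to $\bu$ gives $\bz_+=\bz-\beta\bg+\lambda\bz$, with $\beta=(1+O(\delta))\alpha$ and $|\lambda|\lesssim\alpha|\bu^\top\bg|+q^2$. Since
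\begin{equation}\label{eq:radial}
\bz^\top\bg=4f+(\bh+2\bx)^\top\BM(\bze^2)\bh=4f+O(\|\bh\|),
\end{equation}
we obtain \eqref{eq:update}. Also $\|\bz_+\bz_+^\top-\BW\|_F=q^2/\mu\lesssim\alpha f$, so the retraction adds $O(\delta\alpha f)$ to the right side of \eqref{eq:W}. Together with $f\ge\|\bh\|^2/2$, this proves \eqref{eq:fejer}.

\paragraph{Lower bounds on the stepsize} By \eqref{eq:alpha} and (E1), $1/\alpha\lesssim1+\|\BM(\bw^2)\|$. By \eqref{eq:cross}, $K\|\bw^2\|^2\le2K\|\brho\|^2+8K\|\bze\bw\|^2\lesssim f$. Since $K\ge1$, (E2) gives $\|\BM(\bw^2)\|\lesssim K\|\bw^2\|\lesssim\sqrt{Kf}$. Alternatively, (E3) and Lemma~\ref{lem:bulk}(b),(c) give
\[
\|\BM(\bw^2)\|\lesssim\delta+K\|\bw_S\|_\infty^2=\delta+K^{1/3}\|\bga\|_\infty^{2/3}\lesssim1+K^{1/3}\|\bg\|^{2/3}.
\]
This proves \eqref{eq:alphalow}.\qed

\subsection{Proof of Theorem~\ref{thm:env}}
Write $\tilde\bz=\bz-\beta\bg$ and $\ell=\beta\|\bg\|$. The hypothesis gives $\|\bh\|\le\delta\|\bg\|$.

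\paragraph{A moment constraint} By \eqref{eq:radial} and Lemma~\ref{lem:bulk}(a), $|\bu^\top\bg|\lesssim\delta\|\bg\|$. By Lemma~\ref{lem:bulk}(c), both $\bg$ and $\tilde\bg$ equal $\BB^\top\bga+O(\delta\|\bg\|)$. Hence $\|(\BB\tilde\bg)_S-\bga\|\lesssim\delta\|\bg\|$ by (E3). Let
\[
S'=\{k\in S:|\bb_k^\top\tilde\bg-\gamma_k|\le\sqrt\delta\,|\gamma_k|\},\qquad \bga'=\bga_{S'} .
\]
Then $\|\bga-\bga'\|\lesssim\sqrt\delta\|\bg\|$, and so
\begin{equation}\label{eq:gprime}
\bg=\BB^\top\bga'+O(\sqrt\delta\|\bg\|),\qquad \|\bga'\|=(1+O(\sqrt\delta))\|\bg\| .
\end{equation}
As in Akaike's treatment of quadratics \cite{Ak}, we regard $\pi_k=\gamma_k^2/\|\bga'\|^2$ as a probability distribution on $S'$. Put $s_k=\beta Kw_k^2$, so that $\beta\gamma_k=s_kw_k$ and $\beta\gamma_k^2=s_kKw_k^4$. Keeping only the terms $k\in S'$, the denominator of \eqref{eq:alpha} is at least $(2-O(\sqrt\delta))K\sum_{k\in S'}w_k^2\gamma_k^2$. Therefore
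\begin{equation}\label{eq:moment}
\Ep s\le\tfrac12+O(\sqrt\delta).
\end{equation}

The step multiplies $w_k$ roughly by $1-s_k$, so it overshoots when $s_k>2$. We measure the gain and the overshoot by
\[
\varphi(s)=\frac{1-(1-\min\{s,2\})^4}{4s}\in[0,1],\qquad \Phi=\Ep\varphi(s),\qquad Q=\big(\Ep(1-2/s)_+^2\big)^{1/2}\le1 .
\]
We claim that
\[
\varphi(s)\ge0.92-s+10(1-2/s)_+^2\qquad\text{for all }s>0 .
\]
For $s\le2$, the difference of the two sides is $0.08-s/2+s^2-s^3/4$. On $(0,1/2]$ this is at least $0.08-s/2+7s^2/8\ge0.08-1/14>0$, and on $[1/2,2]$ it is increasing. For $s\ge2$, the claim follows from $s^2(s-1)-10(s-2)^2=(s-4)^2(s-3)+8>0$. Averaging and using \eqref{eq:moment}, we get
\begin{equation}\label{eq:gain}
\Phi\ge0.42+10Q^2-O(\sqrt\delta).
\end{equation}

\paragraph{A comparison point} Let $c_k=\min\{s_k,2\}w_k$ for $k\in S'$, and $c_k=0$ otherwise. Take $\bDe$ from Lemma~\ref{lem:interp} with $J=S$. Then $\|\bDe\|\le3\|\bh\|$ and $\|\bDe\|\lesssim\ell$. Since $\|\beta\bga'-\bc\|=\beta\|\bga'\|Q$, \eqref{eq:gprime} gives
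\[
\|\tilde\bz-(\bz-\bDe)\|\le(Q+O(\sqrt\delta))\ell .
\]
Lemma~\ref{lem:bulk}(b) applies with $J=S$ on the whole segment from $\bz$ to $\bz-\bDe$. Along this segment $f^S$ therefore changes by $O(\|\bh\|\ell)=O(\delta\ell\|\bg\|)$. The terms with $k\in S\setminus S'$ do not change. For $k\in S'$ we have $|w_k-c_k|\le|w_k|$, and $\psi_k'(t)=t^3+O(\delta|w_k|^3)$ when $|t|\le|w_k|$. Hence
\[
K\big(\psi_k(w_k-c_k)-\psi_k(w_k)\big)=-\beta\gamma_k^2\big(\varphi(s_k)+O(\delta)\big).
\]
Summing gives $f(\bz-\bDe)\le f(\bz)-(\Phi-O(\sqrt\delta))\ell\|\bg\|$. Write $L=\tau\|\bg\|$, and use $\bp=\bz-\bDe$ in the definition of $\Psi_L(\tilde\bz)$. This yields
\begin{equation}\label{eq:compare}
\Psi_L(\tilde\bz)\le\frac{f(\bz)}L-\ell\Big(\frac\Phi\tau-Q-O(\sqrt\delta)\Big)\qquad\text{for }\tau\ge\frac15 .
\end{equation}

Now let $\bp^*$ attain the minimum in $\Psi_L(\bz)$, and put $\bq=\bz-\bp^*$. Since $\|\bq\|\le\Psi_L(\bz)\le\|\bh\|$, we have $\|\bp^*-\bx\|\le2\|\bh\|\le\delta$. The function $f$ is convex on this ball, so
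\begin{equation}\label{eq:support}
L\Psi_L(\bz)\ge f(\bz)-\bg^\top\bq+L\|\bq\| .
\end{equation}
Using $\bp^*$ as a competitor for $\tilde\bz$, we also see that
\begin{equation}\label{eq:closer}
\bg^\top\bq\ge\tfrac12\ell\|\bg\|\quad\Longrightarrow\quad\|\bq-\beta\bg\|\le\|\bq\|\quad\Longrightarrow\quad\Psi_L(\tilde\bz)\le\Psi_L(\bz).
\end{equation}

\paragraph{The range $\tau\ge1$} Here \eqref{eq:support} gives $\Psi_L(\bz)\ge f(\bz)/L$. By \eqref{eq:gain}, $\Phi\ge4Q+0.02-O(\sqrt\delta)$. Integrating \eqref{eq:compare} yields
\begin{equation}\label{eq:high}
\int_{\|\bg\|}^\infty\big(\Psi_L(\tilde\bz)-\Psi_L(\bz)\big)L^{-4/3}\,\mathrm dL
\le-\frac{\ell}{\|\bg\|^{1/3}}\Big(\frac34\Phi-3Q-O(\sqrt\delta)\Big)\le-\frac{\beta\|\bg\|^{2/3}}{100}.
\end{equation}
It remains to prove that $\Psi_L(\tilde\bz)\le\Psi_L(\bz)$ for $0<\tau<1$.

\paragraph{The range $1/5\le\tau<1$} By \eqref{eq:closer} we may assume $\bg^\top\bq<\frac12\ell\|\bg\|$. Since $L\|\bq\|\ge\tau\bg^\top\bq$, \eqref{eq:support} then gives $L\Psi_L(\bz)\ge f(\bz)-\frac{1-\tau}2\ell\|\bg\|$. By \eqref{eq:gain},
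\[
\Phi-\tau Q-\frac{1-\tau}2\ge-0.08+\frac\tau2-\frac{\tau^2}{40}-O(\sqrt\delta)\ge0.019-O(\sqrt\delta).
\]
So \eqref{eq:compare} gives $\Psi_L(\tilde\bz)\le\Psi_L(\bz)$.

\paragraph{The range $\tau<1/5$} We verify the hypothesis of \eqref{eq:closer}. As $\|\bg\|>L$, the point $\bz$ is not a minimizer. Hence $\bq\ne\bm0$ and $\nabla f(\bp^*)=L\bq/\|\bq\|$. Let $\bw^*=\BB(\bp^*-\bx)$, and put $\theta_k=w_k^*/w_k$ for $k\in S'$. By the convexity of $f^{S'}$,
\[
(1-\tau)\bg^\top\bq\ge(\bg-\nabla f(\bp^*))^\top\bq\ge K\sum_{k\in S'}\big(\psi_k'(w_k)-\psi_k'(w_k^*)\big)(w_k-w_k^*).
\]
Using $|\zeta_k/w_k|\le\delta$ and $|1+\theta|\le2(1+\theta+\theta^2)$, the $k$-th summand is
\[
w_k^4(1-\theta_k)^2\Big(1+\theta_k+\theta_k^2+\frac{3\zeta_k}{w_k}(1+\theta_k)+\frac{2\zeta_k^2}{w_k^2}\Big)\ge\frac{1-O(\delta)}3\,w_k^4\,(1-|\theta_k|^3)_+^2 .
\]
Cauchy--Schwarz now gives
\begin{equation}\label{eq:low}
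(1-\tau)\bg^\top\bq\ge\frac{1-O(\delta)}3\,\beta\|\bga'\|^2\,\frac{\big(\Ep(1-|\theta|^3)_+\big)^2}{\Ep s}.
\end{equation}
We bound $\Ep\theta^6=\|K(\bw^*)^3_{S'}\|^2/\|\bga'\|^2$. By Lemma~\ref{lem:bulk}(c) at $\bp^*$, the entries of $K(\bw^*)^3_{S'}$ with $K(w_k^*)^2>\delta$ have total norm at most $(\tau+O(\delta))\|\bg\|$. The others have total norm at most $\delta\|\bw^*_{S'}\|\lesssim\delta\|\bh\|$. Thus $\Ep|\theta|^3\le\tau+O(\sqrt\delta)$. Inserting this and \eqref{eq:moment} in \eqref{eq:low} gives
\[
\bg^\top\bq\ge\Big(\frac23(1-\tau)-O(\sqrt\delta)\Big)\ell\|\bg\|\ge\Big(\frac8{15}-O(\sqrt\delta)\Big)\ell\|\bg\|\ge\frac12\ell\|\bg\| .
\]
So no envelope with $L<\|\bg\|$ increases, and the theorem follows from \eqref{eq:high}.\qed

\subsection{Proof of Theorem~\ref{thm:zig}}
Since $\kappa\ge1/\delta$, we have $R\le\delta r$ and $K^{-1/2}\le\sqrt\delta R$. In particular $\|\bze\|_\infty\le\delta R$.

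\paragraph{The initial points} The assumption on $\bar\bz$ gives $K\|\BB(\bar\bz-\bx)\|_\infty^2\le\delta$. If $\bz=\bar\bz+\sigma\bb_1$ has $1/4\le t\le2$, then $|\sigma|\le3R$ and $\|\bz-\bar\bz\|\le4R$. By (E4), $Kw_k^2\le4\delta$ for $k\ge2$, and hence $|w_k|\le2\delta R$. Lemma~\ref{lem:bulk}(b) gives $\|\bg^\circ\|\le(6+O(\delta))\|\bh\|\le7r$. Thus $\bz$ is admissible.

\paragraph{The stepsize} Let $\bz$ be admissible. Then
\[
\bg=\bg^\circ+K\psi_1'(w_1)\bb_1,\qquad K\psi_1'(w_1)=r(t^3+O(\delta)).
\]
Hence $\|\bg\|\lesssim r$ and $f(\bz)\lesssim r^2$. Also $|w_k|+|\bb_k^\top\bz|\lesssim R\le\delta r$ for all $k$. Lemma~\ref{lem:bulk}(c), with (E3) applied to $S\cup\{k\}$, gives $\bb_k^\top\bg=\gamma_k+O(\delta r)$. Since $|\gamma_k-Kw_k^3|\le\delta|w_k|$,
\begin{equation}\label{eq:coord}
\bb_k^\top\bg=Kw_k^3+O(\delta r)\qquad\text{for all }k .
\end{equation}
In particular $\bb_1^\top\bg^\circ=O(\delta r)$ and $\bb_1^\top\tilde\bg=r(t^3+O(\delta))$. The numerator of \eqref{eq:alpha} is therefore $r^2(t^6+\nu+O(\delta))$, where
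\[
\nu=r^{-2}\big(\|\bg^\circ\|^2-\tfrac12(\bu^\top\bg^\circ)^2\big).
\]
By Lemma~\ref{lem:bulk}(a) and admissibility, $0.99r\le\|\bg^\circ\|\le8r$, so $\nu\in[1/4,64]$.

The term $k=1$ in the denominator of \eqref{eq:alpha} is $2\kappa r^2(t^8+O(\delta))$. To bound the other terms, consider any $\bz'$ with $\|\bz'-\bx\|\le\delta$ and $\max_{k\ge2}|\bb_k^\top(\bz'-\bx)|\le\delta^{1/4}R$. Apply (E3) on its set $S$ and Lemma~\ref{lem:bulk}(b) off that set. With (E1) this gives
\begin{equation}\label{eq:rest}
\big\|\BM\big((\BB\bz')^2_{\{1\}^c}\big)\big\|\lesssim1+\sqrt\delta KR^2\lesssim\sqrt\delta\,\kappa .
\end{equation}
Taking $\bz'=\bz$, the terms $k\ge2$ contribute $O(\sqrt\delta\kappa r^2)$. By \eqref{eq:update},
\begin{equation}\label{eq:beta}
\beta=\frac1\kappa\Big(\frac{t^6+\nu}{2t^8}+O(\sqrt\delta)\Big)\asymp\frac1\kappa,\qquad |\lambda|\lesssim\beta r .
\end{equation}
It follows that $\|\bz_+-\bz\|\lesssim R$.

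\paragraph{The coordinates} By \eqref{eq:update} and \eqref{eq:coord},
\[
w_k^+=w_k-\beta Kw_k^3+O(\delta\beta r).
\]
For $k=1$, this and \eqref{eq:beta} give \eqref{eq:tmap}. The map $w\mapsto w-\beta Kw^3$ is odd, and it is increasing for $|w|\le\delta^{1/4}R$ because $3\beta\sqrt\delta\kappa<1$. Hence, for $k\ge2$,
\[
|w_k^+|\le\delta^{1/4}R-\delta^{3/4}\beta r+O(\delta\beta r)\le\delta^{1/4}R .
\]

\paragraph{The gradient of the other equations} Write $\bz_+-\bz=-\beta(\bg^\circ+\bv)$, where $\bv=K\psi_1'(w_1)\bb_1-(\lambda/\beta)\bz$. Both coefficients in $\bv$ are $O(r)$. Let $\BH$ be the average of $\nabla^2f^{\{1\}}$ over the segment $[\bz,\bz_+]$, so that $\bg_+^\circ=\bg^\circ-\beta\BH(\bg^\circ+\bv)$. By the previous paragraph, \eqref{eq:rest} holds at every point $\bz'$ of this segment. Lemma~\ref{lem:bulk}(a) and \eqref{eq:beta} then give $0\preceq\beta\BH\preceq\BI$. Consequently
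\[
\|\bg_+^\circ\|^2\le\|\bg^\circ\|^2-2\beta(\bg^\circ)^\top\BH(\bg^\circ+\bv)+\beta(\bg^\circ+\bv)^\top\BH(\bg^\circ+\bv)\le\|\bg^\circ\|^2+\beta\bv^\top\BH\bv .
\]
By Lemma~\ref{lem:bulk}(a), (E4) and \eqref{eq:rest}, with maxima taken over the segment,
\begin{align*}
\bb_1^\top\BH\bb_1&\le3\max_{\bz'}\bz'^\top\BM(\bchi^2)\bz'\lesssim1,\\
\bz^\top\BH\bz&\le3\max_{\bz'}\bz'^\top\BM\big((\BB\bz)^2_{\{1\}^c}\big)\bz'\lesssim K\|\brho+\bze^2\|^2+\kappa R^2\lesssim1 .
\end{align*}
The last step uses $K\|\brho\|^2=4f(\bz)$ and $K\|\bze^2\|^2=\bx^\top\BM(\bze^2)\bx\le4$. Thus $\beta\bv^\top\BH\bv\lesssim r^2/\kappa$, which completes the proof of \eqref{eq:persist}.\qed

\subsection{Proof of Lemma~\ref{lem:plane}}
Let $\sigma=(\eps^2/K)^{1/4}$. The hypothesis gives $\sigma\le\delta\eps$ and $K^{-1/2}\le\delta\sigma$. Put
\[
\bv=\frac\eps4\bv_0+\sigma(\bb_1-\zeta_1\bx),\qquad \bz=\frac{\bx+\bv}{1+\|\bv\|^2}.
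\]
Then $\bv\perp\bx$ and $\|\bv\|=(1/4+O(\delta))\eps$. Moreover $\|\bz\|^2=\bx^\top\bz=(1+\|\bv\|^2)^{-1}$. Hence $\bh\perp\bz$ and $d(\bz)^2=1-\|\bz\|^4$, so that $\eps/4\le d(\bz)\le\eps$.

By (E1), (E3) and (E4), $w_1=(1+O(\delta))\sigma$, $|\zeta_1|\le\delta\sigma$, and $Kw_k^2\le\delta$ for $k\ge2$. Lemma~\ref{lem:bulk}(b) gives
\[
\bg=(1+O(\delta))K\sigma^3\bb_1+O(\eps),\qquad K\sigma^3=\eps^2/\sigma\ge\eps/\delta .
\]
Since $|\bb_1^\top\bu|\lesssim\sigma$, the component $\bg_\perp$ of $\bg$ orthogonal to $\bz$ has norm at least $\eps^2/(2\sigma)$. On the other hand, $|\bg_\perp^\top\bx|=|\bg^\top\bh|\lesssim K\sigma^4+\eps^2\lesssim\eps^2$. The projection $\bp$ of $\bx$ onto $\operatorname{span}\{\bz,\bg\}$ therefore satisfies
\[
\|\bp\|^2=\|\bz\|^2+\frac{(\bg_\perp^\top\bx)^2}{\|\bg_\perp\|^2}=\|\bz\|^2+O(\sigma^2).
\]
Among symmetric matrices with range in this plane, the closest to $\BX$ is $\bp\bp^\top$. Its squared distance from $\BX$ is $1-\|\bp\|^4=d(\bz)^2-O(\sigma^2)$, and $\sigma^2=\eps/\sqrt K$.\qed

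\section{Conclusion and future directions}\label{sec:end}
For real Gaussian measurements with $C_0n\log n\le m\le n^2$, RGrad with the steepest descent stepsize converges on a ball of constant radius without truncation. Its worst-case halving time on that ball is of order $(n^2/m)^{1/3}$, so truncation is needed for the uniform dimension-free rate of \cite{CW} unless $m\asymp n^2$. Three questions remain open.
\begin{itemize}
\item Our slow orbits are selected by nested intervals. How long does RGrad stall from a uniformly random point of the initial interval $I_0$?
\item We do not know whether a Riemannian conjugate gradient method breaks the zigzag, or what its worst-case exponent is.
\item The proofs use the real Gaussian model and local convexity. Complex measurements, higher rank and the range $m=o(n\log n)$ are not covered.
\end{itemize}

\end{document}
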